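# Trading Queries for Samples in Noisy Interactive Structure Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for interactive structure discovery either sample exponentially many structures or require the noise to be absent or exactly known. We give an algorithm that tolerates arbitrary bounded noise while sampling polynomially many structures. We also show that its trade-off between queries and samples is optimal, up to factors polylogarithmic in the splitting parameter.

## 1 Introduction

An interactive learner chooses its own questions in order to find out something about a hidden structure, such as a classifier, a ranking or a clustering. The candidate structures are usually too numerous to list, so the learner works with samples from a posterior distribution. Its cost then depends on both the questions it asks and the samples it draws.

Tosh and Hsu (2020), henceforth TH, studied this problem for general structures and objectives, building on Dasgupta (2005) and Tosh and Dasgupta (2017). They proved two convergence rates in terms of the *average splitting index* $\rho$. Their Theorem 7 allows any noise with margin $\lambda$, but samples about $e^H$ structures when the target has prior mass $e^{-H}$. Their Theorem 9 uses polynomially many samples under a Bayesian assumption, but allows no noise. Its extension in their appendix needs a known, constant noise rate that is small compared with $\rho$.

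Other work leaves this gap open. Tosh et al. (2022) assume that the likelihood of the responses is known. Balcan and Hanneke (2012) treat bounded noise through the splitting index, but bound queries rather than sampled structures. Price and Zhou (2023) give a competitive agnostic learner for binary classifiers, which keeps a weight for every element of a cover. Majority votes over repeated queries (Kääriäinen, 2006) are unavailable when each question can be asked only once.

We close the gap and determine what it costs to do so. Suppose the target is one of $e^H$ structures and the learner may sample $n$ of them, where $n$ lies between a fixed polynomial and an exponential in $H$. We show that the worst-case number of queries under bounded noise is

$$\frac{H}{\rho\lambda^2}\cdot\frac{H}{\log n}$$

up to factors polylogarithmic in $1/\rho$. Thus polynomially many samples suffice, but they force a nearly quadratic dependence on $H$. This does not happen without noise. With about $e^H$ samples, we also sharpen the query bound of TH's Theorem 7 and give it a stopping rule.

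### 1.1 Paper organization

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 states the guarantees, of which Theorem 6 is the main one, followed by the lower bound. Section 5 works through an example. All proofs are in the appendix.

## 2 Interactive structure discovery

### 2.1 Structures and distances

A structure $g\in\mathcal G$ maps atomic questions $a\in\mathcal A$ to responses in a finite set $\mathcal Y$, which we order arbitrarily. Atoms are drawn from a distribution $\mathcal D$. The objective is encoded by a symmetric distance $d:\mathcal G^2\to[0,1]$ with $d(g,g)=0$. The triangle inequality is not required.

For a distribution $\mu$ on $\mathcal G$, let $\operatorname{avg}(\mu)=\mathbb E_{g,g'\sim\mu}\,d(g,g')$. An atom $a$ *$\rho$-average splits* $\mu$ if

$$\mathbb E_{g,g'\sim\mu}\big[d(g,g')\,\mathbf 1[g(a)=y=g'(a)]\big]\le(1-\rho)\operatorname{avg}(\mu)\quad\text{for all }y\in\mathcal Y.$$

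The class has *average splitting index* $(\rho,\epsilon,\tau)$ if such atoms have $\mathcal D$-mass at least $\tau$ whenever $\operatorname{avg}(\mu)>\epsilon$. We assume this throughout, with $\rho,\epsilon,\tau\in(0,1]$, and write

$$r=\rho/808,\qquad B(c)=\{g:d(c,g)\le100\epsilon\}.$$

Our algorithms return a list of structures. The list is *accurate* if at least $3/4$ of its entries are within $100\epsilon$ of the target $g^*$.

If $d$ is a pseudometric, an accurate list yields a single structure within $300\epsilon$ of $g^*$: choose an entry within $200\epsilon$ of more than half the list. Every entry of $B(g^*)$ qualifies, and every qualifying entry is within $200\epsilon$ of an entry of $B(g^*)$. For other distances, accuracy is weaker than the bound on mean distance in TH, which we do not recover.

### 2.2 Responses and samples

Each atom drawn from $\mathcal D$ may be queried at most once. The response has law $\eta(\cdot\mid a)$, which is unknown and may depend on $g^*$.

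**Assumption 1.** There is $\lambda>0$ such that $\eta(g^*(a)\mid a)\ge\eta(y\mid a)+\lambda$ for all $a$ and all $y\ne g^*(a)$.

The learner accesses a prior $\pi$ through a *sampling oracle*. Given atoms $a_i$ and positive functions $w_i$ on $\mathcal Y$, the oracle returns a draw from the distribution proportional to $\pi(g)\prod_iw_i(g(a_i))$. These are the general-loss posteriors of TH, on data and losses of the learner's choosing. The learner can also evaluate $d$, and it knows the numerical parameters in our assumptions.

## 3 Structure discovery by rehearsal

### 3.1 Finding a good query

Average splitting concerns distance-weighted pairs. Our first lemma converts it into a statement about probability mass, at the same scale $\epsilon$ and with only a constant loss.

**Lemma 1.** *Every finitely supported distribution $\mu$ on $\mathcal G$ satisfies at least one of the following.*

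- *(i) Some $c$ in the support of $\mu$ has $\mu(B(c))\ge0.98$.*
- *(ii) With probability at least $\tau$ over $a\sim\mathcal D$, we have $\max_y\mu(g(a)=y)\le1-4r$.*

A *cut* is a pair $(a,I)$, where $I$ is an initial segment of $\mathcal Y$. Its two sides are $\{g:g(a)\in I\}$ and the complement. Given $\xi\in(0,1/2)$, let $m=\lceil\tau^{-1}\ln(3/\xi)\rceil$ and $s=\lceil C\rho^{-1}\ln(m/(\rho\xi))\rceil$ for a large absolute constant $C$.

> **PROBE($\mu$)**
> 1. Draw $s$ structures from $\mu$ and $m$ atoms from $\mathcal D$.
> 2. If a drawn structure $c$ has at least $0.98s$ of the draws in $B(c)$, return the *center* $c$.
> 3. Otherwise, return a cut on a drawn atom with at least $2rs$ draws on each side. If there is none, abort.

**Lemma 2.** *With probability at least $1-\xi$, PROBE returns a center with $\mu(B(c))\ge0.96$ or a cut whose sides both have $\mu$-mass at least $r$.*

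We call such an output *valid*.

### 3.2 Rehearsals

Fix $H\ge1$ and a positive integer $k$, which controls the number of samples. Set

$$L=50k,\qquad Q=\lceil8(H+2L)/r\rceil,\qquad f=r/4,\qquad\xi=e^{-2k}/(L+Q).$$

A rehearsal is a complete run of a learner, with answers supplied by a source that need not be the user.

> **REHEARSE(source)**
>
> Start with $w\equiv1$. Repeatedly call PROBE($u$), where $u\propto\pi w$.
> - On a center $c$: record $c$ and halve $w$ on $B(c)$. Once $L$ centers are recorded, return them.
> - On a cut $(a,I)$: get an answer $\hat y$ from the source. Let $o$ be the bit $\mathbf 1[\hat y\in I]$, flipped with probability $f$. Multiply $w(g)$ by $1-f$ if $\mathbf 1[g(a)\in I]=o$, and by $f$ otherwise.
> - If PROBE aborts, or once $Q$ cuts have been made, abort and return $L$ arbitrary structures.

Let $N(g)$ count the recorded centers within $100\epsilon$ of $g$. To sample from $u$, call the oracle with the cut factors and accept its output $g$ with probability $2^{-N(g)}$. This takes at most $2^L$ calls in expectation.

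Down-weighting heavy balls and listing their centers is adapted from Price and Zhou (2023). The deliberate flips are randomized response (Warner, 1965). They limit the effect of any one wrong answer.

### 3.3 Noise-tolerant discovery

Real responses enter only through the update used by Nowak (2011) and TH:

$$\pi_t(g)\propto\pi_{t-1}(g)\exp\big(-\tfrac\lambda2\mathbf 1[g(a_t)\ne y_t]\big).\tag{1}$$

Under unknown noise, $g^*$ need not resemble a draw from $\pi_t$, so we cannot stop just because $\pi_t$ has small diameter. We use $\pi_t$ only to predict answers.

> **RDBAL**
>
> Set $\pi_0=\pi$. For $t=1,\dots,T$:
> 1. Run a fresh rehearsal. Answer each cut $(a,I)$ with $h(a)$ for a new draw $h\sim\pi_{t-1}$.
> 2. Draw $i$ uniformly from $\{1,\dots,Q\}$. If the rehearsal made an $i$th cut, query its atom and apply (1). Otherwise set $\pi_t=\pi_{t-1}$.
>
> Return the concatenation of the $T$ lists.

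Running a procedure on predicted answers to expose a wrong prediction is an idea from exact learning (Hegedűs, 1995). A similar loop appears in imitation learning (Ross et al., 2011).

## 4 Theoretical guarantees

Throughout this section, $\delta\in(0,1/2]$.

### 4.1 Convergence rates

We begin with a fixed target, as in TH's Theorem 7. With enough samples to include $g^*$ itself, the learner can keep explicit weights and needs no rehearsals.

> **PEEL**
>
> Draw $n=\lceil e^H\ln(3/\delta)\rceil$ structures from $\pi$, and let $u$ be uniform on the set obtained. Until $\lceil7\ln(3n/\delta)\rceil$ centers are recorded:
> - If some $c$ in the support has $u(B(c))\ge0.98$, record $c$, halve $u$ on $B(c)$ and renormalize.
> - Otherwise, draw atoms until one has $\max_yu(g(a)=y)\le1-4r$. Query it and update $u$ by (1).
>
> Return the centers.

**Theorem 3.** *Suppose Assumption 1 holds and $\pi(g^*)\ge e^{-H}$. With probability $1-\delta$, PEEL halts with an accurate list after using:*

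- *(a) $O\big((H+\log\frac1\delta)/(\rho\lambda^2)\big)$ queries,*
- *(b) $O(\frac1\tau\log\frac t\delta)$ atoms for the $t$th query, and*
- *(c) $\lceil e^H\ln(3/\delta)\rceil$ sampled structures in total.*

The query bound in TH's Theorem 7 has order

$$\frac{H+\log(1/\epsilon)}{\rho\lambda^2}+\frac{\log(1/\delta)}{\rho^2\lambda^4}.$$

It also needs the splitting index at the much finer scale $\epsilon\delta\pi(g^*)/4$, and it does not say when to stop.

### 4.2 Convergence with few samples

To use fewer samples, we need the target to be related to the prior. Let $M=T(L+Q)m$, which bounds the number of atoms that RDBAL draws.

**Assumption 2.** The target is drawn from a distribution $\nu\le\kappa\pi$. Some set $\mathcal G_0$ with $\nu(\mathcal G_0)=1$ induces at most $e^H$ response patterns on any $M$ atoms.

The first condition is one side of TH's Bayesian assumption. The second holds if $\pi(g^*)\ge e^{-H}$ almost surely. It also covers infinite classes of graph dimension $d_G$, which induce at most $\sum_{i\le d_G}\binom Mi|\mathcal Y|^i$ patterns (Haussler and Long, 1995). Since $M$ will be polynomial in $H,k,1/\rho,1/\lambda,1/\tau$, we may then take

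$$H=O\Big(d_G\log\frac{d_G|\mathcal Y|k}{\rho\lambda\tau}\Big).$$

A rehearsal *fails for $g$* if it aborts or ends with $N(g)<7L/8$. Let $F(g)$ be the probability of this when the source answers every atom $a$ with $g(a)$. Truthful answers make failure very unlikely.

**Lemma 4.** *Under Assumption 2, $\mathbb E_{g\sim\pi}\big[F(g)\mathbf 1[g\in\mathcal G_0]\big]\le4e^{-2k}$.*

In particular, when there is no noise, one rehearsal answered by the user succeeds with $O((H+\log\frac\kappa\delta)/\rho)$ queries and polynomially many samples. The next lemma shows that a rehearsal also withstands $\Omega(k)$ wrong answers.

**Lemma 5.** *Suppose $F(g)\le e^{-k}$, and the source answers with fresh draws from a fixed distribution $\mu$. Let $\operatorname{err}(a)=\mu(h:h(a)\ne g(a))$. Then the rehearsal fails for $g$ with probability at most*

$$\frac1k\Big(\ln2+\ln(1/f)\;\mathbb E\sum_{\text{cuts }(a,I)}\operatorname{err}(a)\Big).$$

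So in each round of RDBAL, either the rehearsal probably succeeds or a random cut has a good chance of exposing a wrong prediction. The second alternative can occur only a limited number of times.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and $k\ge20+\ln(\kappa/\delta)$. Run RDBAL for $T=\lceil28Q\Gamma\ln(1/f)/k\rceil$ rounds, where $\Gamma=4\lambda^{-2}\big(H+\ln(25\kappa/\delta^2)\big)$. With probability $1-\delta$, it returns an accurate list after using:*

- *(a) at most*
$$T=O\left(\frac{H+\log(\kappa/\delta)}{\rho\lambda^2}\Big(1+\frac Hk\Big)\log\frac2\rho\right)$$
*queries,*
- *(b) $O\big(\frac{H+k}{\rho\tau}(k+\log\frac H\rho)\big)$ atoms per round, and*
- *(c) $e^{O(k)}\operatorname{poly}\big(H,\frac1\rho,\frac1\lambda,\log\frac2\tau\big)$ sampled structures in total.*

For the smallest permitted $k$, the number of samples is polynomial in $H,\kappa,1/\delta,1/\rho,1/\lambda$ and $\log(2/\tau)$. We have not optimized its degree. None of the bounds depends on $\epsilon$ except through $\rho$ and $\tau$.

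### 4.3 Lower bounds

The factor $H/k$ in Theorem 6 is necessary, even for learners with unlimited computation.

**Theorem 7.** *For each $\epsilon\in(0,1/2]$ there is $c>0$ with the following property. Let $\rho\le c$, $\lambda\le1/3$ and $1\le\ln n\le cH/\ln^2(1/\rho)$, and let $M$ be any integer. There is a finite family of instances, with common $\mathcal A,\mathcal D,\mathcal G$ and binary responses, in which*

- *$d$ is a pseudometric and $\mathcal G$ has average splitting index $(\rho,\epsilon,c\rho/H)$, and*
- *Assumption 1 holds, $\nu\le2\pi$, and $\nu$ is supported on at most $e^H$ structures.*

*Suppose a learner makes at most $n$ oracle calls, $M$ atom draws, $M$ evaluations of $d$, and*

$$\frac{cH^2}{\rho\lambda^2\,\ln n\,\ln^2(1/\rho)}$$

*queries. Then on some instance, its output satisfies $d(\hat g,g^*)=1$ with probability at least $9/10$.*

To compare the two theorems, fix $\epsilon=1/400$ and $\delta=1/2$. Once $n$ exceeds a fixed polynomial in $H/(\rho\lambda)$, we can take $k=\Theta(\log n)$. The bounds then differ by $O(\log^3(1/\rho))$. For a small constant $\rho$, both are $\Theta(H^2/(\lambda^2\log n))$. Note that the lower bound is in terms of $H$, rather than the graph dimension of all of $\mathcal G$.

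In the hard instances, the target differs from a codeword only on a hidden set of atoms, of mass roughly $\rho(\log n)/H$. The noise cancels the average effect of these differences, as in statistical query lower bounds for bounded noise (Diakonikolas and Kane, 2022). The main step is to show that no oracle call can single out the codeword without suppressing the structures that would reveal the hidden set.

## 5 An illustrative example

Consider clustering the line into $p$ intervals from same-cluster queries, with the aim of recovering the cluster that contains a given interval of mass $\alpha$. TH's Lemma 13 gives average splitting index $\big(1/(16\lceil\log(2/\epsilon)\rceil),\epsilon,\epsilon\alpha/2\big)$ for the corresponding pseudometric.

For a finite subclass with a uniform prior, Theorem 3 gives $O(\lambda^{-2}\log(|\mathcal G|/\delta)\log(2/\epsilon))$ queries. TH's Theorem 7 gives a bound quadratic in $\log|\mathcal G|$, because it evaluates the index at a scale below $1/|\mathcal G|$.

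For a continuous prior and unknown bounded noise, none of TH's rates applies. There are $M^{O(p)}$ patterns on $M$ pairs of points. So for constant $\kappa$ and $\delta$, Theorem 6 gives $p^2\lambda^{-2}\operatorname{polylog}(p/(\lambda\epsilon\alpha))$ queries with polynomially many samples.

## A Proofs from Section 3

### A.1 Proof of Lemma 1

We use the variational approach to symmetric matrix scaling (Marshall and Olkin, 1968). For positive vectors $w$ on the support of $\mu$, define

$$\Phi(w)=\tfrac12\ln\sum_{g,g'}w(g)w(g')\big(d(g,g')+100\epsilon\big)-\sum_g\mu(g)\ln w(g).$$

On the probability simplex, the first term is bounded and $\Phi$ tends to infinity at the boundary. So $\Phi$ has an interior minimizer $w$ there. Since $\Phi$ is invariant under scaling, its full gradient vanishes at $w$. Writing $d(g,w)=\sum_{g'}w(g')d(g,g')$ and $A=\operatorname{avg}(w)$, this gives

$$\mu(g)=w(g)\,\frac{d(g,w)+100\epsilon}{A+100\epsilon}.\tag{2}$$

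If $A\le\epsilon$, then $\mu\ge\frac{100}{101}w$, and some $c$ in the support has $d(c,w)\le\epsilon$. Markov's inequality gives $w(B(c))\ge0.99$. Hence $\mu(B(c))\ge99/101$, and (i) holds.

If $A>\epsilon$, a random atom $\rho$-average splits $w$ with probability at least $\tau$. For such an atom and any $y$, equation (2) gives

$$\rho A\le2\sum_{g:\,g(a)\ne y}w(g)d(g,w)\le2(A+100\epsilon)\,\mu(g(a)\ne y).$$

Thus $\mu(g(a)\ne y)\ge\rho/202=4r$, and (ii) holds. ∎

### A.2 Proof of Lemma 2

If step 2 returns nothing, Lemma 1(ii) applies to the empirical distribution. Take an atom as in (ii) and a median of its responses. The responses strictly below and strictly above the median each have mass at most $1/2$, and together they have mass at least $4r$. One of these two sets therefore gives a cut with mass at least $2r$ on each side. So PROBE aborts with probability at most $(1-\tau)^m\le\xi/3$.

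Next, condition on one draw $c$ and apply Hoeffding's inequality to the others. A union bound over $c$ shows that an invalid center is returned with probability at most $se^{-(s-1)/5000}$.

Finally, for each drawn atom consider the largest initial segment and the largest final segment of $\mathcal Y$ with $\mu$-mass below $r$. An invalid cut requires one of these to receive $2rs$ draws. By a Chernoff bound, this has probability at most $2me^{-rs/3}$. For large $C$, each of the last two bounds is at most $\xi/3$. ∎

## B Proofs from Section 4

We use Ville's inequality: a nonnegative supermartingale started at $x$ ever exceeds $x/\delta$ with probability at most $\delta$. We also need two known facts. Versions of the first appear in Ben-David et al. (2009) and Nowak (2011). The second is due to Freund et al. (1997).

**Lemma 8.** *Let $\chi(g)=\exp\big(\frac\lambda2\mathbf 1[g^*(a)\ne y]-\frac\lambda2\mathbf 1[g(a)\ne y]\big)$, where $y\sim\eta(\cdot\mid a)$. Under Assumption 1, every distribution $\mu$ satisfies*

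$$\mathbb E_y\mathbb E_{g\sim\mu}\chi(g)\le1-\tfrac{\lambda^2}4\,\mu(g(a)\ne g^*(a)).$$

*Proof.* If $g(a)=g^*(a)$, then $\chi(g)=1$. Otherwise $\chi(g)$ equals $e^{-\lambda/2}$ when $y=g^*(a)$, equals $e^{\lambda/2}$ when $y=g(a)$, and equals $1$ for other $y$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its mean is at most $1-\lambda^2/2+\lambda^2/4$. ∎

**Lemma 9.** *Fix at most $M$ atoms, and let $V(g)$ be the set of structures that agree with $g$ on them. Under Assumption 2, $\pi\{g\in\mathcal G_0:\pi(V(g))<\zeta e^{-H}\}\le\zeta$.*

*Proof.* This set is covered by at most $e^H$ sets $V(g)$, each of mass below $\zeta e^{-H}$. ∎

### B.1 Proof of Theorem 3

With probability at least $1-\delta/3$, the sample contains $g^*$. Condition on such a sample. Let $q$ count the queries and $\ell$ the centers so far, and let $N$ count the centers within $100\epsilon$ of $g^*$.

A query multiplies $1/u(g^*)$ by $\mathbb E_u\chi$, whose mean is at most $1-\lambda^2r$ by Lemma 8. Recording $c$ multiplies it by at most $0.51\cdot2^{\mathbf 1[g^*\in B(c)]}$. Therefore

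$$e^{\lambda^2rq}\,0.51^{-\ell}\,2^{-N}/u(g^*)$$

is a supermartingale with initial value at most $n$. Put $\Lambda=\ln(3n/\delta)$. Since $u(g^*)\le1$, with probability at least $1-\delta/3$ we have at all times

$$\lambda^2rq+\ell\ln(1/0.51)-N\ln2\le\Lambda.$$

As $N\le\ell\le\lceil7\Lambda\rceil$, this gives $q\le(\Lambda+0.02\ell)/(\lambda^2r)$, which proves termination and (a). At termination, it gives $N\ln2\ge\ell(\ln(1/0.51)-1/7)$, so $N\ge3\ell/4$.

By Lemma 1, the $t$th query needs more than $\lceil\tau^{-1}\ln(3t(t+1)/\delta)\rceil$ atoms with probability at most $\delta/(3t(t+1))$. Summing over $t$ proves (b). ∎

### B.2 Proof of Lemma 4

Draw $g\sim\pi$ and let the source answer with $g(a)$. The *transcript* consists of the outputs of PROBE and the bits $o$. Let $\ell$ and $q$ count the centers and cuts so far, and let $\iota$ indicate that every call to PROBE so far has been valid. By Lemma 2, $\iota=0$ at the end with probability at most $(L+Q)\xi=e^{-2k}$.

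*Too few nearby centers.* The cut factors are the exact likelihoods of the bits. So the conditional law of $g$ given the transcript, reweighted by $2^{-N(g)}$, is $u$. Given the transcript, the next output of PROBE is independent of $g$.

A valid center therefore multiplies $\mathbb E[2^{-N(g)}\mid\text{transcript}]$ by $1-u(B(c))/2\le0.52$. A cut preserves this quantity in expectation. Hence $\mathbb E[\iota\,0.52^{-\ell}2^{-N(g)}]\le1$ at the end, and

$$\Pr[\iota=1,\ \ell=L,\ N(g)<7L/8]\le(0.52\cdot2^{7/8})^L\le e^{-L/25}=e^{-2k}.$$

*Too many cuts.* Condition on $g$ and put $W=\mathbb E_{h\sim\pi}[w(h)]/w(g)$. A center at most doubles $W$. A cut multiplies $W$ by $P_u(o)/P_g(o)$, where $P_g$ is the law of the bit and $P_u=\mathbb E_{h\sim u}P_h$.

At a valid cut, the bit opposite to $\mathbf 1[g(a)\in I]$ has probability $r/4$ under $P_g$ and at least $r$ under $P_u$. Thus

$$\mathbb E\sqrt{P_u(o)/P_g(o)}=1-\tfrac12\sum_o\Big(\sqrt{P_u(o)}-\sqrt{P_g(o)}\Big)^2\le1-\frac r8.$$

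It follows that $\iota\sqrt W\,e^{rq/8}2^{-\ell/2}$ is a supermartingale started at $1$.

Generate the $(L+Q)m$ atoms available to the rehearsal in advance, and define $V(g)$ from them. Structures in $V(g)$ receive the same cut factors as $g$, so $W\ge2^{-L}\pi(V(g))$ on every run. By Markov's inequality,

$$\Pr[\iota=1,\ q=Q,\ \pi(V(g))\ge e^{-H-2k}]\le2^Le^{H/2+k-rQ/8}\le e^{-2k}.$$

By Lemma 9, the event that $g\in\mathcal G_0$ and $\pi(V(g))<e^{-H-2k}$ has probability at most $e^{-2k}$. These four events cover every failure with $g\in\mathcal G_0$. ∎

### B.3 Proof of Lemma 5

Let $P$ and $P^*$ be the laws of the transcript when the answers come from $\mu$ and from $g$, respectively. Given the preceding transcript, the output of PROBE has the same law under both.

At a cut on $a$, the bit under $P$ is a mixture of its law under $P^*$ and the reversed law, with weight at most $\operatorname{err}(a)$ on the latter. By convexity, its relative entropy is at most $\operatorname{err}(a)\ln(1/f)$. The chain rule gives

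$$\mathrm{KL}(P\|P^*)\le\ln(1/f)\;\mathbb E_P\sum_{\text{cuts}}\operatorname{err}(a).$$

Failure for $g$ is determined by the transcript. If it has probability $p$ under $P$, data processing gives $\mathrm{KL}(P\|P^*)\ge p\ln(1/F(g))-\ln2\ge pk-\ln2$. ∎

### B.4 Proof of Theorem 6

We exclude five events, each of probability at most $\delta/5$.

First, Lemma 4 and Markov's inequality give $\Pr[F(g^*)>e^{-k}]\le4\kappa e^{-k}\le\delta/5$.

Second, generate all $M$ atoms in advance, with a separate batch for each round. Lemma 9 and $\nu\le\kappa\pi$ allow us to assume $\pi(V(g^*))\ge e^{-H}\delta/(5\kappa)$.

Third, let $\mathcal F_t$ be generated by $g^*$ and the first $t$ rounds. Define

$$e_t=\frac1Q\,\mathbb E\Big[\sum_{\text{cuts }(a,I)\text{ of round }t}\pi_{t-1}(h(a)\ne g^*(a))\ \Big|\ \mathcal F_{t-1}\Big].$$

Let $Z_t=\mathbb E_{g\sim\pi}\prod_{j\le t}\chi_j(g)$, where $\chi_j$ is the factor of Lemma 8 for round $j$, or $1$ if that round has no query. Then $Z_t/Z_{t-1}=\mathbb E_{\pi_{t-1}}\chi_t$. Each cut is queried with probability $1/Q$, so

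$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le(1-\lambda^2e_t/4)Z_{t-1}.$$

By Ville's inequality, we may assume $Z_T\exp(\frac{\lambda^2}4\sum_te_t)\le5/\delta$. Since $Z_T\ge\pi(V(g^*))$ on every run, we obtain $\sum_te_t\le\Gamma$.

Fourth, let $X_t$ indicate that rehearsal $t$ fails for $g^*$, and let $p_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. By Lemma 5, the bound $k\ge20$ and the choice of $T$,

$$\sum_tp_t\le\frac{T\ln2+Q\Gamma\ln(1/f)}k\le\frac T{14}.$$

The process $\prod_{j\le t}2^{X_j}e^{-p_j}$ is a supermartingale, so we may assume $(\ln2)\sum_tX_t\le T/14+\ln(5/\delta)$. As $T\ge28\Gamma\ge112\ln(5/\delta)$, at most $T/7$ rehearsals fail. The fraction of entries within $100\epsilon$ of $g^*$ is therefore at least $\frac67\cdot\frac78=\frac34$.

Fifth, the expected number of oracle calls is at most $T(L+Q)(s2^L+1)$. By Markov's inequality, we may assume that the actual number is at most $5/\delta\le e^k$ times this, which gives (c). Parts (a) and (b) follow by substituting the parameters. ∎

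### B.5 Proof of Theorem 7

Notation introduced here is local to this proof. The constant $c$ is taken sufficiently small in terms of $\epsilon$.

**Parameters.** Put $\ell=\ln(1/\rho)$, and let $R$ be the largest even integer at most $H/(2\ell)$. Set

$$b=\Big\lfloor\frac{\epsilon}{25600\rho\ell}\Big\rfloor,\qquad\sigma=\frac1{100\ell b},\qquad\gamma=\frac{6400\ln(100n)}{bR},\qquad K=\lfloor e^{H/2}\rfloor.$$

For small $c$, the numbers $\ell,b,R$ are large, $R\ge H/(4\ell)$ and $b+1\le e^\ell$. Writing $T$ for the query budget, we also have

$$\epsilon\sigma\ge256\rho,\qquad\rho/H\le\gamma\le\sigma/24,\qquad9\gamma\lambda^2T\le H/4.\tag{3}$$

The atoms form $R$ *regions*, each consisting of $b$ *blocks* of $N$ atoms. Let $\mathcal D$ be uniform and $\mathcal G=\{0,1\}^{\mathcal A}$. We choose $N$ last, and $o(1)$ refers to $N\to\infty$.

**Codewords.** Among the words of $\{0,\dots,b\}^R$ with exactly $R/2$ zeros, greedily choose a code with pairwise Hamming distances above $R/(100\ell)$. A ball of that radius contains at most $(100e\ell b)^{R/(100\ell)}\le e^{R/20}$ words, and $\binom R{R/2}\ge2^Re^{-R/20}$. So the size $J$ of the code satisfies

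$$2^Rb^{R/2}e^{-R/10}\le J\le e^{H/2}.\tag{4}$$

For a codeword $j$, call region $i$ *active* if $j_i\ne0$. Let $z_j$ equal $1$ on block $j_i$ of each active region $i$, and $0$ elsewhere. Distinct codewords satisfy $\mathcal D(z_j\ne z_{j'})\ge\sigma$.

**Targets and noise.** Independently for each $j$, form a hidden set $U_j$ by including each atom with probability $2\gamma$. Draw $K$ *planted* structures $g_{j,1},\dots,g_{j,K}$, which agree with $z_j$ outside $U_j$ and have independent fair bits inside it. Let $\nu$ be uniform over the $JK$ planted structures, counted with multiplicity.

When $g^*=g_{j,i}$, the response to $a$ differs from $z_j(a)$ with probability

$$\begin{cases}(1-\lambda)/2&\text{if }a\notin U_j,\\(1+\lambda)/2&\text{if }a\in U_j\text{ and }g^*(a)\ne z_j(a),\\(1-3\lambda)/2&\text{if }a\in U_j\text{ and }g^*(a)=z_j(a).\end{cases}\tag{5}$$

This satisfies Assumption 1, and the last two values average to the first.

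**Prior.** We define three kinds of decoy distribution.

- $P_j$ flips each bit of $z_j$ independently with probability $\gamma$.
- $P'_j$ does the same, but uses probability $\gamma/2$ in the inactive regions.
- $P_\circ$ treats the regions independently. In each region it picks a uniformly random block and a value $p\in\{\gamma,1-\gamma,\frac12\}$, with probabilities $\frac5{11},\frac5{11},\frac1{11}$. The bits are then independent, Bernoulli$(p)$ in that block and Bernoulli$(\gamma)$ in the others.

The prior is

$$\pi=\frac\nu2+\frac16\Big(P_\circ+\frac1J\sum_j(P_j+P'_j)\Big).$$

**Distance.** Let $\psi_j(g)$ be the following quantity, clipped to $[0,1]$:

$$\min\Big\{\frac4\gamma\,\mathcal D(U_j\cap\{g\ne z_j\})-2,\ \ 2-\frac8\sigma\,\mathcal D(g\ne z_j)\Big\}.$$

Set $d(g,g')=\max_j|\psi_j(g)-\psi_j(g')|$, which is a pseudometric.

Call the instance *regular* if $\mathcal D(U_j)\le3\gamma$ and $\psi_j(g_{j,i})=1$ for all $j,i$. By (3) and the law of large numbers, this has probability $1-o(1)$. The regular instances form our family. In each of them, a planted structure determines its codeword, so (5) depends only on $g^*$.

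For any fixed $g$, the inequality $\psi_j(g)>0$ requires both $\mathcal D(g\ne z_j)<\sigma/4\le1/8$ and $\mathcal D(U_j\cap\{g\ne z_j\})>\gamma/2$. Under the first condition, the second quantity has mean at most $\gamma/4$ and variance at most $1/|\mathcal A|$. Hence

$$\sup_g\Pr_{U_j}[\psi_j(g)>0]=o(1).\tag{6}$$

**Lemma 10.** *Every regular instance has average splitting index $(\rho,\epsilon,\epsilon\gamma/16)$.*

*Proof.* Let $\operatorname{avg}(\mu)>\epsilon$ and $v(a)=\Pr_{g,g'\sim\mu}[g(a)\ne g'(a)]$. For either response $y$, we have $\mu(g(a)\ne y)\ge v(a)/2$. The triangle inequality gives $\mathbb E_{g'\sim\mu}d(g,g')\ge\operatorname{avg}(\mu)/2$ for every $g$. So $a$ $(v(a)/4)$-average splits $\mu$.

If $\mathbb E_{\mathcal D}v\ge\epsilon\sigma/32$, then $v\ge\epsilon\sigma/64\ge4\rho$ on a set of mass at least $\epsilon\sigma/64\ge\epsilon\gamma/16$.

Otherwise, averaging and Markov's inequality give a $g_0$ such that $S=\{g:\mathcal D(g\ne g_0)\le\sigma/4\}$ has $\mu(S)\ge1-\epsilon/8$. If $\psi_j$ is nonzero anywhere on $S$, then $\mathcal D(z_j\ne g_0)<\sigma/2$, and this holds for at most one $j$. Pairs outside $S^2$ contribute at most $\epsilon/4$ to $\operatorname{avg}(\mu)$. So such a $j$ exists, and

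$$\frac{3\epsilon}4<\mathbb E|\psi_j(g)-\psi_j(g')|\le\frac4\gamma\int_{U_j}v\,d\mathcal D+\frac8\sigma\,\mathbb E_{\mathcal D}v.$$

Thus $\int_{U_j}v\,d\mathcal D>\epsilon\gamma/8$. Since $\mathcal D(U_j)\le3\gamma$, we have $v\ge\epsilon/48\ge4\rho$ on a set of mass at least $\epsilon\gamma/16$. ∎

**A single oracle call.** Fix $j$. After rescaling, the weight in any oracle call has the form $w(g)=\prod_{a:\,g(a)\ne z_j(a)}x_a$ with $x_a>0$. Let $W,W',W_\circ$ be its means under $P_j,P'_j,P_\circ$, and put $\overline W=\max\{W,W',JW_\circ\}$. Write $\bar x=(1+x)/2$. Given $U_j$, a planted structure has mean weight $\prod_{a\in U_j}\bar x_a$. The next lemma shows that this is usually far below $\overline W$, whatever the $x_a$ are.

**Lemma 11.** *For every fixed $w$,*

$$\Big(\mathbb E_{U_j}\prod_{a\in U_j}\sqrt{\bar x_a}\Big)^2\le e^{-\gamma bR/3200}\;\overline W.$$

*Proof.* The left side is $\prod_ah(x_a)$, where $h(x)=(1-2\gamma+2\gamma\sqrt{\bar x})^2$. Put

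$$f_p(x)=1+p(x-1),\qquad\Delta=\frac{\gamma(x-1)^2}{\bar x\,f_\gamma},\qquad\theta=\frac1{400}.$$

Note that $W=\prod_af_\gamma(x_a)$.

*One atom.* We have $h=f_\gamma-2\gamma(1-2\gamma)(\sqrt{\bar x}-1)^2$. Since $\bar x\ge1/2$,

$$(x-1)^2/\bar x=4(1+\bar x^{-1/2})^2(\sqrt{\bar x}-1)^2\le24(\sqrt{\bar x}-1)^2.$$

As $\gamma\le1/8$, it follows that $\ln(h/f_\gamma)\le-\Delta/16$. In the other direction, $\ln t\ge1-1/t$ gives

$$\ln\frac{f_p}{f_\gamma}\ge\frac{(p-\gamma)(x-1)}{f_\gamma}-\frac{(p-\gamma)^2(x-1)^2}{f_pf_\gamma}.\tag{7}$$

For $p\in\{\frac12,1-\gamma\}$, let $\alpha_p=\theta\gamma/(2(p-\gamma))$. Add $\theta$ times (7) at $\gamma/2$ to $\alpha_p$ times (7) at $p$. The linear terms cancel. We always have $f_{\gamma/2}\ge\gamma\bar x$. So if $f_p\ge\bar x/2$, the quadratic terms total at most $\frac54\theta\Delta\le\Delta/32$, and

$$\ln\frac h{f_\gamma}\le\theta\ln\frac{f_{\gamma/2}}{f_\gamma}+\alpha_p\ln\frac{f_p}{f_\gamma}-\frac\Delta{32}.\tag{8}$$

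The condition $f_p\ge\bar x/2$ always holds for $p=\frac12$. It holds for $p=1-\gamma$ when $x\ge\frac12$.

*One block.* Let $F_p=\prod_af_p(x_a)/f_\gamma(x_a)$, with the product over the block. Set $\alpha=\alpha_{1/2}=\theta\gamma/(1-2\gamma)$, so that $\alpha_{1-\gamma}=\alpha/2$.

If every $x_a$ in the block is at least $\frac12$, use (8) with $p=1-\gamma$, together with $\sqrt F\le(1+F)/2$. Otherwise some atom has $\Delta\ge\gamma/4$, and we use (8) with $p=\frac12$, together with $e^{-\gamma/128}\le10^{-\alpha}$. In both cases,

$$\prod_{a\in\text{block}}\frac{h(x_a)}{f_\gamma(x_a)}\le F_{\gamma/2}^{\theta}\Big(\frac{1+F_{1-\gamma}+F_{1/2}/5}2\Big)^{\alpha}.\tag{9}$$

*All regions.* For an inactive region $i$, let $Y_i$ be the average over its blocks of the parenthesized term in (9). Use $h\le f_\gamma$ in the active regions. In the inactive regions, use (9) and the AM–GM inequality. This gives

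$$\frac{\prod_ah(x_a)}W\le\Big(\frac{W'}W\Big)^\theta\Big(\prod_{i\text{ inactive}}Y_i\Big)^{\alpha b}.$$

The ratio $W_\circ/W$ factors over regions. An inactive region contributes exactly $\frac{10}{11}Y_i$. An active region contributes at least $\frac5{11b}$, from the choice of block $j_i$ and $p=1-\gamma$. By (4),

$$\frac{JW_\circ}W\ge\Big(\frac{10\sqrt2}{11}\Big)^Re^{-R/10}\prod_iY_i\ge e^{R/8}\prod_iY_i.$$

Since $\theta+\alpha b\le1$, we conclude that

$$\prod_ah(x_a)\le e^{-\alpha bR/8}\,W^{1-\theta-\alpha b}(W')^\theta(JW_\circ)^{\alpha b}\le e^{-\alpha bR/8}\,\overline W.$$

The lemma follows from $\alpha\ge\gamma/400$. ∎

**Adaptive learners.** Draw the instance and the target at random. Condition on the target's codeword $j$ and on the hidden variables of all other codewords. By symmetry, take $g^*=g_{j,1}$. The $M$ atom draws are distinct with probability $1-o(1)$. Condition on a sequence of distinct draws.

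Define a *reference experiment* in which the responses still follow (5), but the oracle omits the planted mass of codeword $j$ from $\pi$, and $d$ is computed without $\psi_j$. The hidden variables of $j$ then affect the learner's view only through the responses.

Each query is on a new atom. If that atom lies in $U_j$, the bit $g^*(a)$ is still fair given the earlier view and $(U_j,g_{j,2},\dots,g_{j,K})$. So by (5), the response differs from $z_j(a)$ with conditional probability $(1-\lambda)/2$, whether or not $a\in U_j$. By induction,

$$\text{the reference view is independent of }(U_j,g_{j,2},\dots,g_{j,K}).\tag{10}$$

Couple the real and reference experiments until either the real oracle draws from the omitted mass, or $d$ is evaluated at a structure with $\psi_j>0$. By (6) and (10), the second event has probability $o(1)$. The same is true of the event that the reference output has $\psi_j>0$.

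At an oracle call, the omitted mass has total weight $\sum_iw(g_{j,i})/(2JK)$, and the decoys have total weight at least $\overline W/(6J)$. The chance of drawing from the omitted mass is thus at most $\min\{1,X_1+X_2\}\le\sqrt{X_1}+\sqrt{X_2}$, where

$$X_1=\frac{3w(g^*)}{KW},\qquad X_2=\frac3{K\overline W}\sum_{i\ge2}w(g_{j,i}).$$

We bound both terms in the reference experiment. By (10), Jensen's inequality given the view and $U_j$, and Lemma 11,

$$\mathbb E\sqrt{X_2}\le\sqrt3\,e^{-\gamma bR/6400}=\frac{\sqrt3}{100n}.$$

For $X_1$, compare with a *null experiment*. It is the reference experiment, except that each response differs from $z_j(a)$ independently with probability $(1-\lambda)/2$. There $g^*$ is independent of the view and has law $P_j$, so $\mathbb E_0X_1=3/K$.

Let $\Lambda$ be the likelihood ratio of the reference experiment to the null experiment, jointly over the hidden variables and the view. The hidden variables of distinct atoms are independent. With probability $2\gamma$, those of a new atom shift its response probability by $\pm\lambda$. So each query contributes a factor

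$$1+2\gamma\cdot\frac{4\lambda^2}{1-\lambda^2}\le1+9\gamma\lambda^2$$

to the second moment, and (3) gives $\mathbb E_0\Lambda^2\le e^{H/4}$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{X_1}=\mathbb E_0\big[\Lambda\sqrt{X_1}\big]\le\sqrt{3e^{H/4}/K}\le\sqrt6\,e^{-H/8}.$$

Now sum over the $n$ calls. Except with probability

$$\frac{\sqrt3}{100}+\sqrt6\,ne^{-H/8}+o(1)<\frac1{10},$$

the instance is regular and the real output has $\psi_j(\hat g)=0$. In that case $\psi_j(g^*)=1$, so $d(\hat g,g^*)=1$. By averaging, some regular instance produces this outcome with probability at least $9/10$. Lemma 10 and (3) give its splitting index, and its targets number at most $JK\le e^H$. ∎
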